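# Factored value determination with weights that are accurate only in relative entropy or in local marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a factored Markov process can be approximated by alternating dynamic programming steps with least-squares projections, weighted by an estimate of the stationary distribution. Koller and Parr's guarantee for this algorithm requires small relative error in the weight of every state, whereas the procedure that computes the weights controls only their relative entropy $\eta$. We show that relative entropy is enough. With product weights and discount factor $\gamma$, the algorithm converges, to within an explicit factor of the best attainable error, whenever $\eta<c(1-\gamma)$. The constant $c$ depends on the size, overlap and smallest marginal probability of the clusters involved, and not on the number of variables. The order $1-\gamma$ is optimal.

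We then let $\eta$ be arbitrarily large, assuming bounded degree, local probabilities bounded below, and a constant basis function. Sufficiently accurate marginals on small sets of variables then imply convergence and an approximation factor of $O(1+\sqrt\eta)$, which is tight in $\eta$. If the influence of the initial state also decays geometrically, the dependence on $\eta$ disappears, provided that values are compared up to an additive constant.

## 1 Introduction

A dynamic Bayesian network can describe a Markov process with exponentially many states in very little space, but the value function of such a process rarely has a compact form. Koller and Parr [1999] (KP from here on) proposed approximating it by a linear combination of basis functions, each involving a few state variables. Their algorithm repeatedly applies a dynamic programming step and projects the result onto the span of the basis. The projection ought to be weighted by the stationary distribution. Since that distribution is intractable, they substitute the product-form estimate of Boyen and Koller [1998] (BK).

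The main theorem of KP justifies this substitution when the estimate has small *relative error at every state*. As KP point out, BK do not guarantee this: their bound is in relative entropy. The gap matters, because a small error in each part of a large system compounds into an exponentially large relative error. Later analyses of inexact weights, most recently by van der Laan and Kallus [2026a; 2026b], treat general processes and depend on density ratios or maximum norms. In a factored process, these quantities typically grow with the number of variables.

Our starting point is that the algorithm only ever manipulates sums of local functions. The weights therefore need only assign roughly the right length to those functions, and this is a much weaker requirement. We use this observation to prove three guarantees. In each, the constants depend on the local structure of the model and not on its size.

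- **Small relative entropy suffices** (Theorem 4.2). For product weights, relative entropy below a constant multiple of $1-\gamma$ gives convergence and a multiplicative error bound. As the relative entropy tends to zero, the bound tends to the one known for exact weights.
- **Large relative entropy is tolerable if local marginals are accurate** (Theorem 5.2). Here we also assume bounded degree, local probabilities bounded below, and a constant basis function. The algorithm converges, and its approximation factor grows only as the square root of the relative entropy.
- **If the process also forgets its initial state, accurate local marginals suffice on their own** (Theorem 6.1), up to an additive constant in the value function. In particular, the algorithm with BK weights succeeds on weakly coupled networks of this kind, however large they are.

We give examples showing that the order of the threshold in the first result, the square root in the second, and the additive constant in the third cannot be improved.

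## 2 Preliminaries

A state $\mathbf x$ assigns values to finite-valued variables $X_1,\dots,X_n$. The transition model is
$$P(\mathbf x'\mid\mathbf x)=\prod_i P_i(x_i'\mid\mathbf x),$$
where the *conditional probability table (CPT)* $P_i$ depends only on the parents of $X_i'$. We assume that the process is irreducible and aperiodic, with stationary distribution $\rho^*$. Write $(Pf)(\mathbf x)=\sum_{\mathbf x'}P(\mathbf x'\mid \mathbf x)f(\mathbf x')$. For a reward function $R$ and a discount factor $\gamma\in(0,1)$, the value function $V^*$ is the fixed point of $\mathcal TV=R+\gamma PV$.

For a positive distribution $\rho$, let $(f\bullet g)_\rho=\sum_{\mathbf x}\rho(\mathbf x)f(\mathbf x)g(\mathbf x)$. Let $\|f\|_\rho$ be the associated norm, and $\sigma_\rho(f)$ the standard deviation of $f$. Let $\mathcal V$ be the span of the basis functions, and $\mathcal P_\rho$ the orthogonal projection onto $\mathcal V$ for this dot product. A subscript $*$ refers to $\rho^*$. The algorithm of KP is the iteration
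$$\hat V^{(t+1)}=\mathcal P_\rho\mathcal T\hat V^{(t)}.$$
We say that it *converges* if it has a unique fixed point $\hat V^*$ and approaches it from every starting point in $\mathcal V$. We compare its error with
$$\mathrm{opt}=\|V^*-\mathcal P_*V^*\|_* ,$$
the least error attainable in $\mathcal V$.

Jensen's inequality gives $\|Pf\|_*\le\|f\|_*$. Hence the operator $\gamma\mathcal P_*P$ has norm $\kappa\le\gamma$. With exact weights, the algorithm converges and its error is at most $\mathrm{opt}/\sqrt{1-\kappa^2}$ [Van Roy, 1998]. Theorem 4.1 of KP assumes that
$$(1-\epsilon)\rho(\mathbf x)\le\rho^*(\mathbf x)\le(1+\epsilon)\rho(\mathbf x)\quad\text{for all }\mathbf x. \tag{1}$$
It states the same conclusion with $\kappa$ replaced by $\kappa(1+\epsilon)/(1-\epsilon)$, provided that this number is below 1.

That error bound needs a correction for small $\gamma$. As $\gamma\to0$ the stated factor tends to 1, while $\hat V^*$ tends to $\mathcal P_\rho R$, which is generally farther from $R$ than $\mathcal P_*R$ is. Our bounds include this effect, and we do not rely on the theorem of KP.

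BK weights are products over disjoint groups of variables. We merge each group into one variable, which preserves the form of the model. A *product distribution* is then one under which the $X_i$ are independent. All parameters below are measured after merging.

A function is *restricted* to a set $C$ of variables if it depends on no others. The reward is a sum of restricted functions, and each basis function is restricted to a cluster. If $h$ is restricted to $C$, then $Ph$ is restricted to the set $C^-$ of parents of $C$. The *scopes* are the reward clusters, the basis clusters $C$, and their parent sets $C^-$. We use four structural parameters:

- $s$ bounds the number of variables in a scope;
- $D$ bounds the number of scopes that contain any one variable;
- $\Delta\ge2$ bounds the number of parents and of children of a variable;
- $p$ is a lower bound on the probability of each assignment to each scope, under a distribution specified in each statement.

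We set
$$K=2sD/p .$$
Let $\mathcal W$ be the span of the constants and of all functions restricted to a scope. It contains $\mathcal V$, and it contains $\mathcal TV$ for every $V\in\mathcal V$.

We replace (1) by two other measures of accuracy. The first is the relative entropy
$$\eta=\sum_{\mathbf x}\rho^*(\mathbf x)\ln\frac{\rho^*(\mathbf x)}{\rho(\mathbf x)}.$$
The second is the *local error* $\tau$: the largest total variation distance between the marginals of $\rho$ and $\rho^*$ on a union of two scopes.

**Example 2.1:** Suppose that $\rho^*$ consists of $N$ independent pairs of $\pm1$ variables, each with distribution $(1+axy)/4$, where $0<a<1$. Let $\rho$ be uniform. The ratio $\rho^*/\rho$ reaches $(1+a)^N$, while $\eta=\Theta(Na^2)$ and $\tau\le sa/2$. To keep these three errors small, we need $a$ to be of order $1/N$, $1/\sqrt N$ and $1$, respectively. ∎

## 3 Comparing weights on factored functions

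We first reduce the analysis to a comparison of norms on $\mathcal W$. This is the subspace embedding idea from randomized least squares [Sarlós, 2006], combined with the classical angle form of the Kantorovich inequality [Gustafson, 1968]. For $\theta\in[0,\pi/2)$ with $\cos\theta>\gamma$, define
$$\hat\kappa=\min\Big\{\frac{\gamma}{\cos\theta},\ \kappa+\gamma\tan\theta\Big\},\qquad F(\theta)=\frac1{\cos\big(\theta+\arcsin(\hat\kappa\cos\theta)\big)} .$$
Then $\hat\kappa<1$ and $F(\theta)\le1/\cos(\theta+\arcsin\gamma)<\infty$. Also $F(0)=1/\sqrt{1-\kappa^2}$, the factor for exact weights.

**Lemma 3.1:** *Let $\cos\theta>\gamma$.*

*(a) Suppose that for some $c>0$ and all $f\in\mathcal W$,*
$$c(1-\sin\theta)\|f\|_*^2\le\|f\|_\rho^2\le c(1+\sin\theta)\|f\|_*^2 .$$
*Then $\mathcal P_\rho\mathcal T$ is a contraction on $\mathcal V$ in $\|\cdot\|_*$ with rate $\hat\kappa$, and $\|V^*-\hat V^*\|_*\le F(\theta)\,\mathrm{opt}$.*

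*(b) Suppose that $\mathcal V$ contains the constants, and that the same hypothesis holds with standard deviations in place of norms. Then the algorithm converges, and $\sigma_*(V^*-\hat V^*)\le F(\theta)\,\mathrm{opt}$.*

**Proof:** (a) Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the dot product and norm of $\rho^*$. On $\mathcal W$ we have $(f\bullet g)_\rho=c\langle f,Mg\rangle$, for a self-adjoint $M$ with $\|M-I\|\le\sin\theta$. Extend $M$ by the identity on $\mathcal W^\perp$. Let $\Pi$ be the projection onto $\mathcal V$ that is orthogonal for $\langle f,Mg\rangle$. Since $\Pi=\mathcal P_\rho$ on $\mathcal W$, we have $\Pi\mathcal T=\mathcal P_\rho\mathcal T$ on $\mathcal V$.

Take $e\perp\mathcal V$ and let $v=\Pi e$. If $v\ne0$, the angle between $v$ and $Mv$ is at most $\theta$, because $\|Mv-v\|\le\sin\theta\,\|v\|$. As $e\perp v$,
$$\cos\theta\,\|v\|\|Mv\|\le\langle v,Mv\rangle=\langle e,Mv\rangle\le\sin\theta\,\|e\|\|Mv\| .$$
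Thus $\|\Pi e\|\le\tan\theta\,\|e\|$. For any $z$ and $y=\gamma Pz$, it follows that
$$\|\Pi y\|\le\|\mathcal P_*y\|+\tan\theta\,\|y-\mathcal P_*y\|\le\hat\kappa\|z\| .$$
Here Cauchy–Schwarz gives the first term in the definition of $\hat\kappa$, and bounding the two summands separately gives the second. This proves contraction.

Now let $z=V^*-\hat V^*$, $e=V^*-\mathcal P_*V^*$ and $v=z-e\in\mathcal V$. The equation $\hat V^*=\Pi(V^*-\gamma Pz)$ gives $v=\gamma\Pi Pz-\Pi e$. If $z\neq0$, write $\|e\|=\|z\|\cos\phi$ and $\|v\|=\|z\|\sin\phi$ with $\phi\in[0,\pi/2]$. Then $\sin\phi\le\hat\kappa+\tan\theta\cos\phi$, that is, $\sin(\phi-\theta)\le\hat\kappa\cos\theta$. Hence $\|z\|=\|e\|/\cos\phi\le F(\theta)\|e\|$.

(b) Apply the same argument to functions modulo constants, with covariance as the dot product. On this quotient, $P$ is still non-expansive, $\gamma\mathcal P_*P$ has norm at most $\kappa$, and $\mathcal P_\rho$ is the orthogonal projection for $\mathrm{Cov}_\rho$. This gives contraction and the error bound on the quotient. The linear map $\gamma\mathcal P_\rho P$ multiplies constants by $\gamma$, so its eigenvalues on $\mathcal V$ are $\gamma$ and its eigenvalues on the quotient. All have modulus below 1, so the algorithm converges. ∎

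Condition (1) implies the hypothesis of part (a) with $\sin\theta=\epsilon$, so the lemma covers the setting of KP when $\gamma^2+\epsilon^2<1$. Our aim is to verify the hypothesis when (1) fails badly.

The property of factored functions that makes this possible is that their sensitivity to individual variables is controlled by their variance. Let $\partial_if$ be the largest change in $f$ that results from changing $X_i$ alone. Let $\partial f$ be the vector of these numbers, and $|\partial f|$ its Euclidean length. Write $\mathrm{osc}(f)=\max f-\min f$.

**Lemma 3.2:** *Let $\pi$ be a product distribution that gives probability at least $p$ to every assignment to every scope. Let $f$ be a constant plus a sum of functions restricted to scopes in some family $\mathcal C$. Then $f=\mathrm{const}+\sum_{C\in\mathcal C}g_C$, with $g_C$ restricted to $C$, where the numbers $o_C=\mathrm{osc}(g_C)$ satisfy*
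$$\sum_Co_C^2\le\frac2p\,\sigma_\pi^2(f),\qquad |\partial f|^2\le\Big|\sum_C\partial g_C\Big|^2\le sD\sum_Co_C^2\le K\sigma_\pi^2(f).$$

**Proof:** We use the decomposition of Hoeffding [1948]. Let $E_i$ average over $X_i$ under $\pi$, and set
$$f_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i\,f .$$
These functions sum to $f$ and are pairwise orthogonal. Each $f_J$ is restricted to $J$. For nonempty $J$, it vanishes unless $J$ lies in a member of $\mathcal C$.

Assign each nonempty $J$ that lies in a member of $\mathcal C$ to one such member, and let $g_C$ be the sum of the components assigned to $C$. Then $\sum_C\|g_C\|_\pi^2=\sigma_\pi^2(f)$. For distinct assignments $a,b$ to $C$,
$$(g_C(a)-g_C(b))^2\le2g_C(a)^2+2g_C(b)^2\le(2/p)\|g_C\|_\pi^2 .$$
This proves the first claim. For the second, note that
$$(\partial_if)^2\le\Big(\sum_{C}\partial_ig_C\Big)^2\le D\sum_{C\ni X_i}o_C^2 ,$$
and sum over $i$. ∎

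## 4 Accuracy in relative entropy

Small relative entropy allows $\rho^*$ to be much larger than $\rho$ on rare events. An arbitrary function could concentrate its norm on such an event, but a function with small $|\partial f|$ cannot. We make this precise using the coupling of Marton [1996]; see also Boucheron *et al.* [2013, Chapter 8]. We include the coupling argument for completeness.

**Lemma 4.1:** *If $\rho$ is a product distribution, then every function $f$ satisfies*
$$\big|\,\|f\|_*-\|f\|_\rho\big|\le\sqrt{2\eta}\;|\partial f| .$$

**Proof:** Construct random states $X$ and $Y$ one coordinate at a time. Given the earlier pairs, draw $(X_i,Y_i)$ from a maximal coupling of $\rho_i$ and $q_i=\rho^*(\cdot\mid Y_{<i})$. Then $X\sim\rho$ and $Y\sim\rho^*$. Let $t_i=q_i/\rho_i$.

Given the first $i$ pairs, the law of $X_{>i}$ is fixed, and the law of $Y_{>i}$ depends only on $Y_{\le i}$. Therefore
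$$a_i:=\Pr(X_i\ne Y_i\mid X,Y_{<i})=(1-t_i(X_i))_+,$$
$$b_i:=\Pr(X_i\ne Y_i\mid Y,X_{<i})=(1-1/t_i(Y_i))_+ .$$
Taylor's theorem gives $(t-1)^2/\max(1,t)\le2(t\ln t-t+1)$ for $t>0$. Hence
$$E[a_i^2+b_i^2\mid X_{<i},Y_{<i}]=\sum_x\rho_i(x)\frac{(t_i(x)-1)^2}{\max(1,t_i(x))}\le2\sum_xq_i(x)\ln t_i(x).$$
By the chain rule for relative entropy, $\sum_iE[a_i^2+b_i^2]\le2\eta$.

We have $|f(Y)-f(X)|\le\sum_i\partial_if\cdot\mathbf 1[X_i\ne Y_i]$. Conditioning each term and applying Cauchy–Schwarz,
$$\begin{aligned}\|f\|_*^2&=E[f(Y)f(X)]+E[f(Y)(f(Y)-f(X))]\\&\le\|f\|_*\|f\|_\rho+\sum_i\partial_if\;E\big[|f(Y)|\,b_i\big]\\&\le\|f\|_*\big(\|f\|_\rho+\sqrt{2\eta}\,|\partial f|\big).\end{aligned}$$
Exchanging the roles of $X$ and $Y$, with $a_i$ in place of $b_i$, gives the other inequality. ∎

Together with Lemma 3.2, this turns relative entropy into relative error on all of $\mathcal W$:
$$\big|\,\|f\|_*-\|f\|_\rho\big|\le\sqrt{2K\eta}\;\|f\|_\rho\qquad(f\in\mathcal W). \tag{2}$$
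We can now state the main result.

**Theorem 4.2:** *Let $\rho$ be a product distribution that gives probability at least $p$ to every assignment to every scope. Let $\xi=2K\eta=4sD\eta/p$. If*
$$\xi<\frac{1-\gamma}{1+\gamma},$$
*then $\mathcal P_\rho\mathcal T$ is a contraction on $\mathcal V$ in $\|\cdot\|_*$, with rate at most $\gamma(1+\xi)/(1-\xi)$. Its fixed point satisfies*
$$\|V^*-\hat V^*\|_*\le F\big(2\arctan\sqrt\xi\,\big)\;\mathrm{opt}.$$

**Proof:** Let $\theta=2\arctan\sqrt\xi$. Then $\cos\theta=(1-\xi)/(1+\xi)>\gamma$, and $1\pm\sin\theta=(1\pm\sqrt\xi)^2/(1+\xi)$. So (2) gives the hypothesis of Lemma 3.1(a) with $c=(1+\xi)/(1-\xi)^2$. ∎

The error is measured under the true stationary distribution, as in KP, and the bound has no additive term. Neither the number of variables nor the number of basis functions appears in it.

The theorem applies directly to the output of BK. In the form used by KP, their bound after $t$ steps is $\eta\le\epsilon/\delta+O((1-\delta)^t)$, where $\epsilon$ is the error of one marginalization and $\delta$ is the mixing rate. If all CPT entries are at least $\lambda$, then so are the marginals that BK compute, and we may take $p=\lambda^s$. The theorem then holds for all large $t$ whenever $2K\epsilon/\delta<(1-\gamma)/(1+\gamma)$.

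The threshold has the right dependence on both $\gamma$ and $p$.

**Example 4.3:** Take a single variable with three values, so that $s=D=1$. Fix $\epsilon\in(\sqrt{1-\gamma^2},1)$ and $b\in(0,1/3]$, and let
$$\rho^*=(b,\,b,\,1-2b),\qquad\rho=(b(1+\epsilon),\,b(1-\epsilon),\,1-2b).$$
With probability $\omega>0$, the process draws its next state from $\rho^*$. Otherwise, it exchanges the first two states and leaves the third fixed. Let the reward and the only basis function both be $h=(\sqrt{1-\epsilon},\sqrt{1+\epsilon},0)$. Then
$$(h\bullet h)_\rho=2b(1-\epsilon^2),\qquad(h\bullet Ph)_\rho\ge2b(1-\omega)\sqrt{1-\epsilon^2}.$$
The coefficient of $h$ is updated by $w\mapsto1+aw$, where $a\ge(1-\omega)\gamma/\sqrt{1-\epsilon^2}$. For small $\omega$ we have $a>1$, and the iteration started at $w=0$ diverges.

Here $p=b(1-\epsilon)$ and $\eta=-b\ln(1-\epsilon^2)$. Letting $\epsilon$ decrease to $\sqrt{1-\gamma^2}$, we obtain divergence with $\xi$ arbitrarily close to
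$$\frac{8\ln(1/\gamma)}{1-\sqrt{1-\gamma^2}}=(16+o(1))\,\frac{1-\gamma}{1+\gamma}\qquad(\gamma\to1).$$
This holds for every $b$. Letting $b\to0$ shows that no positive bound on $\eta$ ensures convergence unless it depends on $p$. ∎

## 5 Accuracy in local marginals

As Example 2.1 shows, $\eta$ can grow linearly with $n$ even when every small set of variables is described well. We now allow $\eta$ to take any value. In this section and the next, we assume that *$\mathcal V$ contains the constants and every CPT entry is at least $\lambda>0$*. We set $p=\lambda^s$.

These assumptions let us measure sensitivity by the *stationary* variance. By the law of total variance, every $f\in\mathcal W$ has a state $\mathbf x$ for which its variance under $P(\cdot\mid\mathbf x)$ is at most $\sigma_*^2(f)$. That distribution is a product, so Lemma 3.2 provides a decomposition of $f$ with
$$|\partial f|^2\le\Big|\sum_C\partial g_C\Big|^2\le sD\sum_Co_C^2\le K\sigma_*^2(f). \tag{3}$$

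We also need two standard facts about covariances.

**Lemma 5.1:** *(a) If $\pi$ is a product distribution, then $|\mathrm{Cov}_\pi(f,g)|\le\frac14\,\partial f\cdot\partial g$.*

*(b) Let $f$ and $g$ be restricted to $B$ and $C$. If the marginals of $\pi$ and $\pi'$ on $B\cup C$ are within total variation distance $\tau$, then*
$$|\mathrm{Cov}_\pi(f,g)-\mathrm{Cov}_{\pi'}(f,g)|\le2\tau\,\mathrm{osc}(f)\,\mathrm{osc}(g).$$

**Proof:** (a) Reveal the variables in order. Given the past, the $i$th martingale increment of $f$ ranges over an interval of length at most $\partial_if$, so its variance is at most $(\partial_if)^2/4$. The covariance is the sum of the expected products of corresponding increments of $f$ and $g$. Apply Cauchy–Schwarz to each product.

(b) The covariance is the mean of $\frac12(f(X)-f(\tilde X))(g(X)-g(\tilde X))$ for independent copies $X,\tilde X$. This quantity ranges over an interval of length at most $\mathrm{osc}(f)\,\mathrm{osc}(g)$. The two laws of $(X,\tilde X)$ on $B\cup C$ differ by at most $2\tau$. ∎

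To prove convergence, we compare $\rho$ with its one-step image $\rho P$. Both distributions have only short-range correlations, whatever the correlations in $\rho^*$ may be.

**Theorem 5.2:** *Under the assumptions of this section, let $\rho$ be a product distribution whose single-variable probabilities are at least $\lambda$. If*
$$\nu=\gamma\sqrt{1+8\Delta K\tau}<1,$$
*then the algorithm converges. For every value of $\eta$,*
$$\|V^*-\hat V^*\|_*\le\frac{\sqrt K\,\big(1+\sqrt{2K\eta}\,\big)}{(1-\gamma)(1-\nu)}\;\mathrm{opt}.$$

**Proof:** Let $f\in\mathcal V$, and decompose it over the basis clusters by Lemma 3.2, with $\pi=\rho$. Call two basis clusters $B,C$ *adjacent* if they intersect or if $B^-$ and $C^-$ intersect. Each cluster is adjacent to at most $sD+s\Delta D\le2s\Delta D$ clusters, itself included. For nonadjacent clusters, $g_B$ and $g_C$ are independent under both $\rho$ and $\rho P$.

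On $B\cup C$, the distribution $\rho$ is within $\tau$ of $\rho^*$. So is $\rho P$, because $\rho^*=\rho^*P$ and $\rho$ is within $\tau$ of $\rho^*$ on $B^-\cup C^-$. Hence $\rho$ and $\rho P$ are within $2\tau$ of each other on $B\cup C$. By Lemma 5.1(b),
$$|\sigma^2_{\rho P}(f)-\sigma^2_\rho(f)|\le4\tau\sum_{B,C\text{ adjacent}}o_Bo_C\le8s\Delta D\tau\sum_Co_C^2\le8\Delta K\tau\,\sigma_\rho^2(f).$$
The law of total variance gives $\sigma_\rho(Pf)\le\sigma_{\rho P}(f)$, so
$$\sigma_\rho(\gamma Pf)\le\nu\,\sigma_\rho(f)\qquad(f\in\mathcal V). \tag{4}$$
Since $\mathcal P_\rho$ does not increase $\sigma_\rho$, the iteration is a contraction modulo constants. It converges by the eigenvalue argument in Lemma 3.1(b).

For the error bound, let $U=\mathcal P_*V^*$ and $r_0=\mathcal TU-U=(I-\gamma P)(V^*-U)$. Although $V^*-U$ need not be factored, $r_0$ lies in $\mathcal W$. By Lemma 5.1(a) and (3),
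$$\sigma_\rho(r_0)\le\tfrac12|\partial r_0|\le\tfrac12\sqrt K\,(1+\gamma)\,\mathrm{opt}\le\sqrt K\,\mathrm{opt}.$$
Let $v=\hat V^*-U$ and $y=r_0+\gamma Pv$, so that $\mathcal T\hat V^*=U+y$. The fixed point equation says that $v=\mathcal P_\rho y$. Thus (4) gives $\sigma_\rho(y)\le\sigma_\rho(r_0)+\nu\sigma_\rho(y)$.

The residual $r=\mathcal T\hat V^*-\hat V^*$ lies in $\mathcal W$ and equals $y-\mathcal P_\rho y$. Because $\mathcal V$ contains the constants,
$$\|r\|_\rho\le\sigma_\rho(y)\le\sqrt K\,\mathrm{opt}/(1-\nu).$$
Finally, $V^*-\hat V^*=(I-\gamma P)^{-1}r$, so $\|V^*-\hat V^*\|_*\le\|r\|_*/(1-\gamma)$. By (2), $\|r\|_*\le(1+\sqrt{2K\eta})\|r\|_\rho$. ∎

The convergence argument uses only the distance between $\rho$ and $\rho P$ on pairs of adjacent clusters. This can be computed from the CPTs, so convergence can be certified without knowing $\rho^*$.

The dependence on $\eta$ cannot be improved.

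**Example 5.3:** Let every variable be redrawn as a fair bit at each step. Let $R=\sum_iX_i$, and let $\mathcal V$ consist of the constants. Let $\rho$ make the bits independent with mean $\frac12+a$, where $0<a\le\frac14$. Then $s=D=1$, $\lambda=\frac14$, $\tau\le2a$, and
$$\eta=-\tfrac n2\ln(1-4a^2)\le4na^2 .$$
For small $a$, Theorem 5.2 applies for every $n$. Here $V^*$ is $R$ plus a constant, so $\mathrm{opt}=\sqrt n/2$. The stationary mean of $V^*$ is $n/(2(1-\gamma))$, while $\hat V^*=n(\frac12+a)/(1-\gamma)$. Hence
$$\|V^*-\hat V^*\|_*\ge\frac{na}{1-\gamma}\ge\frac{\sqrt\eta}{1-\gamma}\,\mathrm{opt}.\qquad∎$$

## 6 Processes that forget

The excess error in Example 5.3 is a constant offset, which has no effect on comparisons between states. We now show that, for a natural class of processes, an offset is the only way in which large $\eta$ can hurt.

Let $\alpha\in(0,1)$. We call a process *$(A,\alpha)$-forgetting* if, for each $t\ge0$, there is a nonnegative matrix $\Gamma_t$ with all row and column sums at most $A\alpha^t$ such that
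$$\partial(P^tf)\le\Gamma_t\,\partial f\quad\text{componentwise, for all }f.$$

A familiar sufficient condition goes back to Vaserstein [1969] and Dobrushin [1970]. Let the *influence* $\Gamma_{ji}$ be the largest total variation change in $P_i(\cdot\mid\mathbf x)$ caused by changing $x_j$ alone. Coupling each next-state variable maximally gives $\partial(Pf)\le\Gamma\,\partial f$. So if the row and column sums of $\Gamma$ are at most $\alpha$, the process is $(1,\alpha)$-forgetting.

We also enlarge the class of weights to $\rho=\mu P^k$, where $\mu$ is a positive product distribution and $k\ge0$. Product weights are the case $k=0$.

**Theorem 6.1:** *Suppose that the process is $(A,\alpha)$-forgetting, every CPT entry is at least $\lambda$, and $\mathcal V$ contains the constants. Let $\rho=\mu P^k$ have local error $\tau$. For any integer $\ell\ge1$, set*
$$\epsilon=K\left(2\tau\Delta^{2\ell}+\frac{A^2\alpha^{2\ell}}{2(1-\alpha^2)}\right).$$
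*If $\gamma^2+\epsilon^2<1$, then the algorithm converges, and*
$$\min_{c\in\mathbb R}\|V^*-\hat V^*-c\|_*\le F(\arcsin\epsilon)\;\mathrm{opt}.$$

**Proof:** We begin with a covariance estimate in the style of Föllmer [1982]. For any distribution $\pi$,
$$\mathrm{Cov}_{\pi P}(f,g)=E_{\mathbf x\sim\pi}\mathrm{Cov}_{P(\cdot\mid\mathbf x)}(f,g)+\mathrm{Cov}_\pi(Pf,Pg).$$
Iterate this identity, and apply Lemma 5.1(a) to each $P(\cdot\mid\mathbf x)$ and to $\mu$. For $\pi=\mu P^k$, we get
$$|\mathrm{Cov}_\pi(f,g)|\le\frac14\sum_{t\ge0}\partial(P^tf)\cdot\partial(P^tg). \tag{5}$$
Letting $k\to\infty$ shows that (5) also holds for $\pi=\rho^*$.

Let $f\in\mathcal W$, decomposed as in (3). Call two scopes *near* if, for some $t<\ell$, their sets of $t$-step ancestors intersect. (A scope is its own set of 0-step ancestors.) Each scope is near at most $\sum_{t<\ell}sD\Delta^{2t}\le sD\Delta^{2\ell}$ scopes. By Lemma 5.1(b),
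$$\sum_{B,C\text{ near}}|\mathrm{Cov}_\rho(g_B,g_C)-\mathrm{Cov}_*(g_B,g_C)|\le2\tau\Delta^{2\ell}sD\sum_Co_C^2\le2K\tau\Delta^{2\ell}\sigma_*^2(f).$$

If $B$ and $C$ are not near, then $P^tg_B$ and $P^tg_C$ depend on disjoint sets of variables for $t<\ell$. The corresponding terms of (5) vanish. The spectral norm of $\Gamma_t$ is at most $A\alpha^t$, by the bounds on its row and column sums. So for both $\pi=\rho$ and $\pi=\rho^*$,
$$\sum_{B,C\text{ not near}}|\mathrm{Cov}_\pi(g_B,g_C)|\le\frac14\sum_{t\ge\ell}\Big|\Gamma_t\sum_C\partial g_C\Big|^2\le\frac{KA^2\alpha^{2\ell}}{4(1-\alpha^2)}\,\sigma_*^2(f).$$
Adding the three bounds gives $|\sigma_\rho^2(f)-\sigma_*^2(f)|\le\epsilon\,\sigma_*^2(f)$. Now apply Lemma 3.1(b) with $c=1$ and $\sin\theta=\epsilon$. ∎

The process in Example 5.3 is forgetting, so the minimization over $c$ cannot be removed.

It remains to produce weights with small local error. We give two ways. Recall that the BK update replaces a product distribution $\rho$ by the product of the marginals of $\rho P$.

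**Corollary 6.2:** *Fix $\gamma,s,D,\Delta,\lambda$ and $\zeta>0$, and suppose that $\mathcal V$ contains the constants and every CPT entry is at least $\lambda$. In each of the following cases, for every $n$, the algorithm converges and*
$$\min_{c\in\mathbb R}\|V^*-\hat V^*-c\|_*\le\frac{1+\zeta}{\sqrt{1-\kappa^2}}\;\mathrm{opt}.$$

*(a) The process is $(A,\alpha)$-forgetting and $\rho=\mu P^k$, where $\mu$ is any positive product distribution. Here $k$ is a sufficiently large constant, depending only on the fixed parameters, $A$ and $\alpha$.*

*(b) The off-diagonal row and column sums of $\Gamma$ are at most $\beta$, and $\rho$ is the fixed point of the BK update. Here $\beta>0$ is a sufficiently small constant, depending only on the fixed parameters.*

**Proof:** As $\theta\to0$, $F(\theta)\sqrt{1-\kappa^2}\to1$ uniformly over $\kappa\in[0,\gamma]$. Choosing first $\ell$ and then $\tau$ in Theorem 6.1, we see that it suffices to make $\tau$ smaller than a constant that does not depend on $n$.

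(a) Let $f$ be the indicator of an event on two scopes. Then
$$|E_\rho f-E_*f|\le\mathrm{osc}(P^kf)\le\sum_j\partial_j(P^kf)\le2sA\alpha^k .$$
Thus $\tau\le2sA\alpha^k$.

(b) We have $\Gamma_{ii}\le1-\lambda$. For $\beta\le\lambda/2$, the process is therefore $(1,1-\lambda/2)$-forgetting. By coordinatewise coupling, the BK update contracts the largest total variation distance between corresponding marginals at the same rate. So it has a unique fixed point $\rho$, whose marginals are at least $\lambda$.

Let $\bar P_i(\cdot\mid x_i)$ be the average of $P_i(\cdot\mid\mathbf x)$ over the other variables under $\rho$. The fixed point equation says that $\rho$ is stationary for the process that updates each variable independently using $\bar P_i$. Run that process from $\rho$, and the true process from $\rho^*$, coupling each next-state variable maximally. We have
$$d_{TV}\big(\bar P_i(\cdot\mid x_i),P_i(\cdot\mid\mathbf y)\big)\le(1-\lambda)\mathbf 1[x_i\ne y_i]+\beta .$$
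The probability of disagreement at $X_i$ thus obeys $d^{(t+1)}\le(1-\lambda)d^{(t)}+\beta$, and its limit superior is at most $\beta/\lambda$. Hence $\tau\le2s\beta/\lambda$. ∎

Case (b) is the algorithm as KP proposed it. Case (a) needs no weak coupling beyond the forgetting condition, and remains tractable. Each dot product of two restricted functions involves at most $2s(1+\Delta+\dots+\Delta^k)$ variables of the unrolled network, each with at most $1/\lambda$ values. Its cost may be a large constant, but it does not grow with $n$.

## 7 Discussion and conclusions

We have shown that factored value determination does not need weights that are accurate at every state. For product weights, the relative entropy bound of BK is sufficient once it falls below a threshold of optimal order in $1-\gamma$ and $p$. Under the further assumptions of Sections 5 and 6, accuracy on small sets of variables can take its place.

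The closest recent work is that of van der Laan and Kallus [2026a], who analyze fitted value iteration with estimated occupancy weights. They note that small multiplicative weight errors preserve contraction. For mean-square errors in the density ratio, they obtain an additive error term that involves the maximum norm of a Bellman projection residual. Their method for estimating the weights [2026b] is analyzed in relative entropy, with constants that depend on a uniform bound on log density ratios. Their results cover nonlinear classes and sampling error, which ours do not. For sums of $n$ local functions, however, the maximum norm can exceed the weighted norm by a factor of order $\sqrt n$, and log density ratios can be of order $n$. Our bounds avoid both quantities.

Other work treats arbitrary weights through the matrices of the projected equation. This includes the error bounds of Yu and Bertsekas [2010] and Amortila *et al.* [2023], the matrix inequality of Kolter [2011], and the spectral characterization of Perdomo *et al.* [2022]. These results leave open whether a given estimate of $\rho^*$ makes the matrices well behaved. Overmars *et al.* [2025] give a convergence condition for temporal-difference learning on reversible chains, in terms of pointwise transition ratios.

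Within the factored literature, the usual response has been to change the algorithm. Koller and Parr [2000] solve the projected equation directly for arbitrary weights. Guestrin *et al.* [2003] use max-norm projection and linear programming, at a cost exponential in an induced width. Szita and Lőrincz [2008] modify the projection so that it is non-expansive in max norm. Our results keep the original least-squares iteration and place no restriction on induced width.

Several questions remain. We have not shown that the dependence on $s$ and $D$ is optimal, and the dependence on $\gamma$ in Theorem 5.2 may be loose. The constants are conservative, since $1/p$ grows exponentially with the size of a scope. Finally, our analysis concerns a fixed process whose next-state variables are conditionally independent. A policy that consults many variables can destroy this local structure, and extending the guarantees to such policies is a natural next step.
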